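# On the Bellman Error of LSTD with Random Features: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-Squares Temporal Difference learning (LSTD) with random features exhibits double descent when the number of features is comparable to the number of visited states. Brellmann, Berthier, Filliat and Frehse described this effect through deterministic equivalents of a non-symmetric resolvent, of the empirical Mean-Squared Bellman Error (MSBE), and of the true MSBE. We give a short, self-contained proof of all three. We write random-feature LSTD as a deterministic kernel problem driven by one noise vector. An energy inequality bounds the response to this noise, and removing a single feature gives its mean and covariance. Each Bellman error then follows by expanding a square. The proof gives rates, needs no lower bound on the spectrum of the empirical transition matrix, and allows the regularization to vanish with the dimension.

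## 1 Introduction

Temporal Difference methods estimate a value function from sampled transitions, and their accuracy depends on the size of the model. This dependence can be computed for regularized LSTD (Bradtke & Barto, 1996) with random features (Rahimi & Recht, 2007). Brellmann et al. (2024), cited below as BBFF, let the number $N$ of features and the number $m$ of visited states grow proportionally. Their main result, Theorem 5.3, expresses the true MSBE as the error of a kernel method plus a correction that accounts for double descent. It rests on their Theorems 5.1 and 5.2, whose numbering we keep.

Their proof uses some thirty lemmas. It finds equivalents for products of two resolvents, expands the MSBE into a double sum over features, and treats the resulting terms by removing one or two features at a time.

We study one vector instead. Let $K$ be the random Gram matrix, $\bar K$ its deterministic substitute, and $u$ the dual solution of LSTD. The random and deterministic problems differ exactly by the forcing term
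$$e=(K-\bar K)u .$$
Both Bellman errors therefore have the form $\|b-Te\|^2$ with $b$ and $T$ deterministic, and only the first two moments of $e$ are needed.

**Contributions.**

1. We prove the three limit theorems from three lemmas and one proposition. The only outside tools are Gaussian concentration and a standard net bound. No equivalent for a product of resolvents is needed, and only one feature is ever removed.
2. We handle the lack of symmetry with one energy inequality. It gives invertibility, the resolvent bounds, and the uniqueness and stability of the fixed point.
3. We weaken the spectral assumption of BBFF. This matters because, with their normalization, that assumption cannot hold as $m\to\infty$ (Remark 1).
4. We delimit two side claims by counterexamples. The correction factor $\delta$ need not be monotone in $N$. Extending the main theorem from Gaussian to non-centered weights requires a growth condition.

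## 2 Related Work

Three lines of work bear on the proof.

**Leave-one-out analysis.** The formulas proved here are due to BBFF, and we know of no other proof for a positive discount factor. Their method extends that of Louart et al. (2018) for ridge regression. From these two papers we take the combination of Gaussian concentration with feature removal, and the Cauchy–Schwarz argument for stability of the fixed point. Misiakiewicz & Saeed (2024) develop non-asymptotic leave-one-out estimates for regression.

**Linearization and differentiation.** Latourelle-Vigeant & Paquette (2023) prove the test-error formula conjectured by Louart et al., for centered features, through a matrix Dyson equation. Second-order equivalents can also be obtained by differentiating a perturbed resolvent (see Patil et al., 2022). These results concern symmetric problems. In LSTD, differentiating the resolvent $Q$ produces $QMQ$, whereas the errors involve $Q^TMQ$.

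**Effective noise.** Describing a ridge estimator as a deterministic map applied to signal and noise is an established idea (Liu & Dobriban, 2020; Han & Xu, 2023). Our covariance computation is similar in spirit to the second-order Stein formula of Bellec & Zhang (2021). We use no result from these papers.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_M^2=v^TMv$, and $H(M)=(M+M^T)/2$. Constants $C$ do not depend on the dimensions, and asymptotic bounds are for large $m$.

For a random scalar, vector or matrix, $F=O_L(\varepsilon)$ means that $(\mathbb E\|F\|^k)^{1/k}\le C_k\varepsilon$ for every $k\ge1$. Such bounds multiply, by Hölder's inequality. If $F=O_L(m^{-c})$ with $c>0$, then $F\to0$ almost surely, by Markov's inequality and the Borel–Cantelli lemma.

**Markov Reward Processes.** The $p$ states are the columns of $S\in\mathbb R^{d\times p}$. The process has transition matrix $P$, stationary distribution $\pi$, expected rewards $\bar r\in\mathbb R^p$ and discount factor $\gamma\in[0,1)$. Put $D_\pi=\operatorname{diag}(\pi)$. Jensen's inequality gives $\|Pv\|_{D_\pi}\le\|v\|_{D_\pi}$ (Tsitsiklis & Van Roy, 1997). Expanding the square, we get
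$$\|(I-\gamma P)v\|_{D_\pi}^2\le 2\,v^TD_\pi(I-\gamma P)v\le4\|v\|^2_{D_\pi}. \tag{1}$$

**Gaussian Concentration.** Let $F$ be an integrable, locally Lipschitz function of a standard Gaussian vector of any dimension. The Maurey–Pisier inequality (Pisier, 1986, Chapter 2) gives
$$\mathbb E|F-\mathbb EF|^k\le C_k\,\mathbb E\|\nabla F\|^k\qquad(k\ge1), \tag{2}$$
and, when $F$ is $\ell$-Lipschitz,
$$\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(5\ell^2)}. \tag{3}$$

## 4 System Model

### 4.1 Regularized LSTD with Random Features

**Random Features.** Fix Lipschitz functions $\sigma,\varphi:\mathbb R\to\mathbb R$, acting entrywise. The weights are $W=\varphi(W_0)$, where $W_0\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. The feature matrix is $\Sigma=\sigma(WS)$. With $w^T$ a row of $W$, set
$$\mu=\mathbb E\,\sigma(S^Tw),\qquad \Phi=\mathbb E\big[\sigma(S^Tw)\sigma(S^Tw)^T\big].$$
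BBFF state their theorems with $\Phi$ computed for $w\sim\mathcal N(0,I_d)$, which is the case $\varphi(t)=t$.

**Sample Matrices.** The data are $n$ transitions $(s_i,r_i,s_i')$ involving $m$ distinct states. We condition on the data, so all randomness comes from $W$. Let $r=(r_i)_{i\le n}$. The $i$-th columns of $U,V\in\mathbb R^{p\times n}$ are the indicator vectors of $s_i$ and $s_i'$, divided by $\sqrt n$. Put
$$Y=U-\gamma V,\qquad A=UY^T .$$
The rows of $U$ and $V$ at unvisited states vanish. Deleting them gives the matrices $\hat U_n,\hat V_n$ of BBFF and changes none of the $n\times n$ matrices below.

**Estimator and Errors.** For $\lambda>0$, the resolvent and the LSTD solution are
$$Q=\Big[\tfrac1mY^T\Sigma^T\Sigma U+\lambda I\Big]^{-1},\qquad \hat\theta=\tfrac1{m\sqrt n}\Sigma UQr .$$
The empirical and true errors of $\hat\theta$ are
$$\widehat{\operatorname{MSBE}}=\big\|\tfrac1{\sqrt n}r-Y^T\Sigma^T\hat\theta\big\|^2,\qquad \operatorname{MSBE}=\big\|\bar r-(I-\gamma P)\Sigma^T\hat\theta\big\|_{D_\pi}^2 .$$

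### 4.2 Double Asymptotic Regime

**Assumption 1 (Proportional Growth).** As $m\to\infty$, the ratios $N/m$, $d/m$ and $p/m$ stay in a compact subset of $(0,\infty)$. The norm $\|S\|$ and the rewards are bounded.

**Assumption 2 (Coercivity).** There is a constant $\kappa$ such that $UU^T+YY^T\preceq\kappa H(A)$.

**Assumption 3 (Regularization Scale).** $\|U\|^2+\max_j\pi_j\le C\lambda$.

Assumption 1 is that of BBFF. Assumption 3 is automatic when $\lambda$ is fixed, as it is in their work. It also permits $\lambda\asymp1/m$ when all empirical and stationary frequencies are $O(1/m)$. The other two hypotheses of BBFF are:

- **(B2)** On the visited states, the spectrum of $H(A)$ lies in a fixed interval $[\xi_{\min},\xi_{\max}]\subset(0,\infty)$.
- **(B3)** $\|A-D_\pi(I-\gamma P)\|=O(m^{-1/2})$.

Since $\|U\|\le1$ and $\|Y\|\le2$, (B2) implies Assumption 2 with $\kappa=5/\xi_{\min}$.

**Remark 1.** We have $\operatorname{Tr}A\le1$, so (B2) forces $m\le1/\xi_{\min}$. Taken literally, it leaves the limit theorems empty. Our proof does not exploit this, and it covers two natural repairs.

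First, we never use that the columns of $U$ and $V$ are indicators. One may therefore keep (B2) and let $\hat U_n,\hat V_n$ be arbitrary contractions.

Second, Assumption 2 holds for actual samples. BBFF check that $H(A)$ is positive when each state occurs among the $s_i$ at least $\gamma$ times as often as among the $s_i'$. This condition reads $\gamma VV^T\preceq UU^T$, and it gives
$$2H(A)=UU^T+YY^T-\gamma^2VV^T\succeq(1-\gamma)(UU^T+YY^T).$$
Thus $\kappa=2/(1-\gamma)$ works for any trajectory whose final state was already visited at least $\gamma/(1-\gamma)$ times. It also works for every trajectory in pathwise LSTD, where the last column of $V$ is set to zero.

## 5 Asymptotic Analysis of Regularized LSTD

Assumptions 1–3 are in force throughout. Appendices A–C contain the three lemmas and the proposition, and Appendix D deduces the theorems.

### 5.1 The Deterministic Resolvent

Define
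$$\Psi=\frac Nm\frac{\Phi}{1+\delta},\qquad \bar Q=\big[Y^T\Psi U+\lambda I\big]^{-1},\qquad \delta=\frac1m\operatorname{Tr}\big(Y^T\Phi U\bar Q\big). \tag{4}$$

**Theorem 5.1 (Deterministic Resolvent).** *Equation (4) has exactly one solution $\delta\ge0$. It is positive unless $\Phi U=0$, is non-increasing in $\lambda$, and is at most $m/(N-m)$ when $N>m$. Moreover,*
$$\lambda\,\|\mathbb EQ-\bar Q\|=O(m^{-1/2}).$$

### 5.2 The Empirical Mean-Squared Bellman Error

Put
$$\Psi_1=U^T\Psi U,\qquad\Psi_2=Y^T\Psi Y,\qquad\tau=\tfrac1N\operatorname{Tr}\big(\Psi_2\bar Q^T\Psi_1\bar Q\big).$$

**Theorem 5.2 (Empirical MSBE).** *The number $1-\tau$ is bounded below by a positive constant, and*
$$\widehat{\operatorname{MSBE}}=\frac{\lambda^2}n\|\bar Qr\|^2+\hat\Delta+O_L(m^{-1/2}),\qquad \hat\Delta=\frac{\lambda^2}n\,\frac{\frac1N\operatorname{Tr}(\bar Q\Psi_2\bar Q^T)}{1-\tau}\,\|\bar Qr\|_{\Psi_1}^2 .$$
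*In particular, the remainder tends to zero almost surely.*

### 5.3 The True Mean-Squared Bellman Error

Let $\Theta=\Psi U\bar Q$ and $\Lambda=(I-\gamma P)^TD_\pi(I-\gamma P)$. The equivalent found by BBFF is
$$\overline{\operatorname{MSBE}}=\big\|\bar r-\tfrac1{\sqrt n}(I-\gamma P)\Theta r\big\|^2_{D_\pi}+\Delta,$$
$$\Delta=\frac1n\,\frac{\frac1N\operatorname{Tr}\big(\Lambda[\Theta\Psi_2\Theta^T-2\Theta Y^T\Psi+\Psi]\big)}{1-\tau}\,\|\bar Qr\|^2_{\Psi_1}.$$
Our error bound compares the size of the mean feature under $\pi$ with its size on the sample:
$$\chi=\frac{\|(I-\gamma P)\mu\|_{D_\pi}}{\sqrt\lambda+\|U^T\mu\|},\qquad\varepsilon=\frac{1+\chi}{\sqrt m}.$$

**Theorem 5.3 (True MSBE).** *We have $\overline{\operatorname{MSBE}}\le C(1+\chi)^2$ and*
$$\operatorname{MSBE}-\overline{\operatorname{MSBE}}=O_L\Big(\varepsilon\big(1+\varepsilon+\overline{\operatorname{MSBE}}^{\,1/2}\big)\Big). \tag{5}$$
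*In particular, $\operatorname{MSBE}-\overline{\operatorname{MSBE}}\to0$ almost surely in each of the following cases.*

- *(a) The parameter $\lambda$ is fixed, and the weights are standard Gaussian or, more generally, centered.*
- *(b) The weights are standard Gaussian, $\sigma$ is the ReLU, and the states have norms within a constant factor of one another.*
- *(c) The function $\varphi$ is arbitrary, $\|A-D_\pi(I-\gamma P)\|=O(\lambda m^{-1/2})$, and $\overline{\operatorname{MSBE}}=O(m^{1/2-c})$ for some $c>0$.*

*In cases (a) and (b), the difference is $O_L(m^{-1/2})$.*

**Remark 2.** Case (a) contains the main theorem of BBFF, with (B2) weakened and (B3) removed. Case (c) treats non-centered weights, and for fixed $\lambda$ its hypothesis on $A$ is (B3). That hypothesis alone gives $\overline{\operatorname{MSBE}}=O(m^{1/2})$. Example 3 shows that convergence can fail at this endpoint.

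## 6 Examples

**Example 1: A Correction of Order One.** Take $\gamma=0$, $\sigma(t)=\varphi(t)=t$, $S=I_m$, $N=n=m$ and $\lambda=1/m$. Let $\pi$ be uniform, let each state be sampled once, and let all rewards equal $1$. Then $\chi=0$, $\delta=(\sqrt5-1)/2$ and $\hat\Delta=\Delta=\delta^6/(1-\delta^4)$. Both errors converge to $\delta^2+\Delta=1/\sqrt5$. The theorems thus apply in regimes where the corrections dominate the remainders.

**Example 2: $\delta$ Can Increase with $N$.** BBFF also assert that $\delta$ decreases with $N$. The limit formulas do not use this, and it can fail. Sample one lap of a deterministic cycle on six states, so that $A=(I-\gamma P)/6$. Take $\sigma(t)=\varphi(t)=t$. Let $S$ be the orthogonal projection onto the real plane on which $P$ has eigenvalues $e^{\pm\mathrm i\vartheta}$ with $\cos\vartheta=1/2$.

The nonzero eigenvalues of $\Phi^{1/2}A\Phi^{1/2}$ are $\zeta_\pm=(1-\gamma e^{\pm\mathrm i\vartheta})/6$. For $\gamma=0.9$ we have $36\operatorname{Re}\zeta_\pm^2=1-\gamma-\gamma^2/2<0$. By (20) below, $\partial\delta/\partial N$ has the sign of $-\sum_\pm\zeta_\pm^2/(c\zeta_\pm+\lambda)^2$, where $0<c\le N/6$. This is positive on any given bounded range of $N$ once $\lambda$ is large.

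**Example 3: The Growth Condition in (c) Is Needed.** Take $\gamma=0$, $\sigma(t)=t$, $\varphi(t)=1+t$, $N=m$, $d=p=m+1$ and unit rewards. The visited states are $c_j\mathbf e_1$, for distinct $c_j\in[m^{-1/2},2m^{-1/2}]$. The unvisited state is $s_*=(\mathbf e_2+\dots+\mathbf e_{m+1})/\sqrt m$. Either let $\lambda=1/m$ and sample each visited state once, or let $\lambda=1$, reset $c_1=1$, and give that state half of the sample.

Let $\pi$ put mass $\lambda/\sqrt m$ on $s_*$ and be proportional to the empirical distribution elsewhere, and take $P=\mathbf 1\pi^T$. Assumptions 1–3 hold, and $\|A-D_\pi\|\le\lambda/\sqrt m$.

Write $g=W\mathbf e_1$, and let $b_1,b_2\asymp1$ be the sample means of $c_j/\sqrt\lambda$ and $c_j^2/\lambda$. Then $\hat\theta=\lambda^{-1/2}b_1g/(b_2\|g\|^2+m)$. The state $s_*$ contributes $\sqrt m\,(F-\sqrt{\lambda/m})^2$ to the MSBE, where
$$F=\frac{b_1\,m^{-1}\sum_ig_i}{1+b_2\,m^{-1}\sum_ig_i^2}+O_{\Pr}(1/m).$$
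By the central limit theorem and the delta method, $F$ has non-degenerate fluctuations of order $m^{-1/2}$ around a deterministic value of order one. This contribution therefore fluctuates at order one, while that of the visited states fluctuates by $O_{\Pr}(m^{-1/2})$. No deterministic sequence approximates the MSBE to within $o(1)$.

## 7 Conclusion

Random-feature LSTD is kernel LSTD perturbed by a noise vector whose covariance is effectively proportional to the kernel. The corrections $\hat\Delta$ and $\Delta$ are the variances of two linear images of this vector. The common factor $1/(1-\tau)$ appears because the noise level is set by the size of the solution, which itself contains the noise. Tracking the constants below the regularization scale of Assumption 3 would be a natural next step.

---

## Appendix A. The Resolvent and the Correction Factor $\delta$

The mean feature $\mu$ may have norm of order $\sqrt m$. We absorb it, together with $\lambda$, by a change of coordinates:
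$$J=(I+\mu\mu^T)^{1/2},\quad \nu=J^{-1}\mu,\quad \widetilde U=\frac{JU}{\sqrt\lambda},\quad\widetilde Y=\frac{JY}{\sqrt\lambda},\quad X=\frac{J^{-1}\Sigma^T}{\sqrt m}.$$
Then $I=J^{-2}+\nu\nu^T$, so $\|J^{-1}\|\le1$ and $\|\nu\|\le1$. Assumption 2 holds for $\widetilde U,\widetilde Y$ with the same $\kappa$.

For a symmetric matrix $K\succeq0$ and vectors $\rho\in\mathbb R^n$, $h\in\mathbb R^p$, consider the linear system
$$a=\rho-\widetilde Y^Tz,\qquad u=\widetilde Ua,\qquad z=Ku+h. \tag{6}$$
Set $R(K)=(I+\widetilde Y^TK\widetilde U)^{-1}$ and $G(K)=\widetilde UR(K)\widetilde Y^T$.

**Lemma A.1 (Energy).** *For every $K\succeq0$, the matrices $R=R(K)$ and $G=G(K)$ exist, and the following hold.*

1. *System (6) has a unique solution, with $a=R(\rho-\widetilde Y^Th)$ and $u=\widetilde UR\rho-Gh$.*
2. *We have $h^TGh\ge\|K^{1/2}Gh\|^2$, and $h^TGh=0$ only if $\widetilde U^Th=0$.*
3. *Suppose that $\omega\ge1$ satisfies*
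$$\|\widetilde Uv\|^2\le\omega\big(\|v\|^2+\|K^{1/2}\widetilde Uv\|^2\big)\quad\text{for all }v\in\mathbb R^n. \tag{7}$$
*Then $\|a\|+\|u\|+\|\widetilde U^Tz\|\le C\omega(\|\rho\|+\|h\|)$.*

*Proof.* Computing $z^Tu$ in two ways from (6) gives $z^T\widetilde U\widetilde Y^Tz+u^TKu=\rho^T\widetilde U^Tz-h^Tu$. By Assumption 2,
$$\kappa^{-1}\big(\|\widetilde U^Tz\|^2+\|\widetilde Y^Tz\|^2\big)+\|K^{1/2}u\|^2\le\rho^T\widetilde U^Tz-h^Tu. \tag{8}$$
If $\rho=0$ and $h=0$, this forces $a=-\widetilde Y^Tz=0$. Hence $I+\widetilde Y^TK\widetilde U$ is invertible, and part 1 follows.

If $\rho=0$, then $u=-Gh$ and the right side of (8) is $h^TGh$. When it vanishes, $Ku=0$, so $\widetilde U^Th=\widetilde U^Tz=0$. This proves part 2.

Let $E=\|a\|+\|u\|+\|\widetilde U^Tz\|$. From $\|a\|\le\|\rho\|+\|\widetilde Y^Tz\|$, (7) and (8), we get $E^2\le C\omega\big(\|\rho\|^2+E(\|\rho\|+\|h\|)\big)$. This proves part 3. ∎

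LSTD is the case $K=XX^T$, $\rho=r/\sqrt n$, $h=0$. Indeed, substitution gives
$$R(XX^T)=\lambda Q,\qquad \Sigma^T\hat\theta=Jz/\sqrt\lambda,\qquad\widehat{\operatorname{MSBE}}=\|a\|^2. \tag{9}$$

**Changing the Kernel.** The solution of (6) for $(K,\rho,h)$ is also the solution for $(K',\rho,h+(K-K')u)$. In particular, if $u'$ corresponds to $(K',\rho,h)$, then
$$u=u'-G(K')(K-K')u,\qquad G(K)=G(K')-G(K')(K-K')G(K). \tag{10}$$

The columns $x_1,\dots,x_N$ of $X$ are independent and identically distributed. For $t\ge0$, put
$$\Gamma=\mathbb E\,x_1x_1^T=\tfrac1mJ^{-1}\Phi J^{-1},\qquad K_t=\frac{N\Gamma}{1+t},\qquad G_t=G(K_t),\qquad f(t)=\operatorname{Tr}(\Gamma G_t).$$
Equation (4) reads $\delta=f(\delta)$. At a solution we write
$$\bar K=K_\delta=J^{-1}\Psi J^{-1},\qquad\bar R=R(\bar K)=\lambda\bar Q,\qquad\bar G=G_\delta=JU\bar QY^TJ. \tag{11}$$
By cyclicity of the trace, $\tau=\frac1N\|\bar K^{1/2}\bar G\bar K^{1/2}\|_F^2$.

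**Lemma A.2 (Fixed Point).** *The function $f$ has a unique fixed point $\delta\ge0$, which is positive unless $\Phi U=0$. Moreover, $f'(\delta)\le\tau\le\delta/(1+\delta)$, and for all $t\ge0$,*
$$|t-\delta|\Big(1-\sqrt{f(t)/(1+t)}\Big)\le|t-f(t)|. \tag{12}$$

*Proof.* Let $B_t=\frac{\sqrt N}{1+t}\Gamma^{1/2}G_t\Gamma^{1/2}$. Summing Lemma A.1(2) over the columns of $\Gamma^{1/2}$ gives
$$\|B_t\|_F^2\le f(t)/(1+t),$$
and shows that $f(t)>0$ unless $\Phi U=0$. The function $f$ is continuous and nonnegative. It is bounded because $K_t\to0$ as $t\to\infty$. It therefore has a fixed point $\delta$, and $\tau=\|B_\delta\|_F^2\le\delta/(1+\delta)$.

By (10),
$$f(t)-\delta=\operatorname{Tr}\big(\Gamma G_\delta(K_\delta-K_t)G_t\big)=(t-\delta)\operatorname{Tr}(B_\delta B_t).$$
The Cauchy–Schwarz inequality now gives $f'(\delta)\le\tau$ and (12). If $t=f(t)$, the bracket in (12) is positive, so $t=\delta$. ∎

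## Appendix B. Concentration Results

From now on,
$$K=XX^T,\qquad x=x_1,\qquad K_-=K-xx^T,\qquad G=G(K),\qquad G_-=G(K_-).$$
Fix deterministic $\rho,h$ of bounded norm. Let $u$ and $u_-$ solve (6) for $K$ and $K_-$, respectively. All estimates are uniform over deterministic vectors and matrices of bounded norm.

Call a smooth scalar, vector or matrix function $F$ of $X$ *tame* if
$$\|F(X)\|+\sup_{\|E\|_F\le1}\|DF(X)[E]\|=O_L(1).$$
By the product rule, sums, products and transposes of tame functions are tame.

**Lemma B.1 (Concentration).**

1. *If $F$ is a tame scalar, then $F-\mathbb EF=O_L(m^{-1/2})$.*
2. *If $v=O_L(1)$ is a vector independent of $x$, then $x^Tv=O_L(m^{-1/2})$. Hence $\|\Gamma\|\le C/m$, $\operatorname{Tr}\Gamma\le C$ and $\|K_t\|\le C$.*
3. *The matrix $K_t$ satisfies (7) with $\omega=C(1+t)$.*
4. *The functions $x,K,K_-,G,G_-,u,u_-$ are tame.*

*Proof.* The map $W_0\mapsto\Sigma/\sqrt m$ is $Cm^{-1/2}$-Lipschitz in Frobenius norm, and so is $W_0\mapsto X$. Part 1 follows from (2) and the chain rule. Given $v$, the variable $x^Tv$ has mean $\nu^Tv/\sqrt m$ and Lipschitz constant $C\|v\|/\sqrt m$. So (2) also gives part 2.

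Let $v\in\mathbb R^n$ and $y=\widetilde Uv$. Assumption 3 gives $\|J^{-1}y\|\le C\|v\|$, so
$$\|y\|^2\le C\|v\|^2+(\nu^Ty)^2. \tag{13}$$
Since $\Gamma\succeq(\mathbb Ex)(\mathbb Ex)^T=\nu\nu^T/m$, part 3 follows.

For part 4, write
$$X=m^{-1/2}\nu\mathbf 1^T+J^{-1}Z,\qquad Z=(\Sigma-\mathbb E\Sigma)^T/\sqrt m .$$
The unit spheres of $\mathbb R^p$ and $\mathbb R^N$ have $\frac14$-nets with at most $9^p$ and $9^N$ points, and $\|Z\|$ is at most twice the maximum of its bilinear form on these nets (Vershynin, 2018, Sections 4.2 and 4.4). By (3),
$$\Pr(\|Z\|>2t)\le2\cdot9^{p+N}e^{-mt^2/C}.$$
Thus $Z=O_L(1)$, and $X,x,K,K_-$ are tame.

The last $N-1$ coordinates of $X^Ty=m^{-1/2}(\nu^Ty)\mathbf 1+Z^TJ^{-1}y$ give
$$\sqrt{(N-1)/m}\;|\nu^Ty|\le\|K_-^{1/2}y\|+C\|Z\|\|v\|.$$
By (13), both $K_-$ and $K\succeq K_-$ satisfy (7) with $\omega=C(1+\|Z\|^2)$. Lemma A.1(3) shows that $G,G_-,u,u_-$ are $O_L(1)$. By (10), $dG=-G(dK)G$ and $du=-G(dK)u$, and likewise for $G_-$ and $u_-$. All four are therefore tame. ∎

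## Appendix C. Mean and Covariance of the Noise

**Proposition C.1.** *We have $\delta=O(1)$. Let $e=(K-\bar K)u$ and $\eta=\mathbb E[u^T\bar Ku]$. For every deterministic symmetric $M$ with $\|M\|\le1$,*
$$\|\mathbb Ee\|=O(m^{-1/2}),\qquad \mathbb E[e^TMe]=\frac\eta N\operatorname{Tr}(M\bar K)+O(m^{-1/2}).$$

*Proof.* We write $\approx$ between deterministic quantities whose difference has norm $O(m^{-1/2})$.

**Removing one feature.** Put
$$\beta=x^Tu,\qquad q=x^TG_-x,\qquad\alpha=\mathbb Eq=\operatorname{Tr}(\Gamma\,\mathbb EG_-).$$
The scalar $q$ is nonnegative by Lemma A.1(2), and it is tame. Hence $0\le\alpha\le C$ and $q-\alpha=O_L(m^{-1/2})$.

By (10), $u=u_--\beta G_-x$, so $(1+q)\beta=x^Tu_-$. Since $u_-$ is independent of $x$, Lemma B.1(2) gives
$$\beta=O_L(m^{-1/2}),\qquad u-u_-=O_L(m^{-1/2}),\qquad\beta=\frac{x^Tu_-}{1+\alpha}+O_L(m^{-1}). \tag{14}$$
Let $v=O_L(1)$ depend only on $x_2,\dots,x_N$. Multiply the last relation by $Nx^Tv$ and integrate over $x$ first. This yields
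$$N\,\mathbb E[\beta\,x^Tv]\approx\mathbb E[v^TK_\alpha u_-]. \tag{15}$$
We also have, for every $t\ge0$, the exact identity
$$(K-K_t)u=(K_--K_t)u_-+\beta\big[I-(K_--K_t)G_-\big]x, \tag{16}$$
whose last term is $O_L(m^{-1/2})$.

**The mean.** We have $Ku=\sum_ix_i(x_i^Tu)$, and $u$ is a symmetric function of the columns. So $\mathbb E[Ku]=N\,\mathbb E[\beta x]$. Applying (15) to deterministic unit vectors $v$, and then (14), gives $\mathbb E[(K-K_\alpha)u]\approx0$. By (16), the same holds with $K_-,u_-$ in place of $K,u$. Taking $\rho=0$ and an arbitrary unit vector $h$, so that $u_-=-G_-h$, we obtain
$$\mathbb E[(K_--K_\alpha)G_-]\approx0. \tag{17}$$
By Lemmas A.1(3) and B.1(3), $\|G_\alpha\|\le C$. Hence (10) gives
$$f(\alpha)-\alpha=\operatorname{Tr}\big(\Gamma G_\alpha\,\mathbb E[(K_--K_\alpha)G_-]\big)\approx0.$$
Since $\alpha$ is bounded, $f(\alpha)/(1+\alpha)$ stays below a constant smaller than $1$. So (12) gives $\delta\approx\alpha$. In particular, $\delta=O(1)$ and $\bar K\approx K_\alpha$. We may therefore replace $\alpha$ by $\delta$ in (14), (15) and (17), and $\mathbb Ee\approx0$.

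**The covariance.** Write (16) at $t=\delta$ as $e=e_-+\beta y$, where
$$e_-=(K_--\bar K)u_-,\qquad y=[I-(K_--\bar K)G_-]x .$$
The vector $e$ is also symmetric in the columns, so
$$\mathbb E[e^TMKu]=N\,\mathbb E[\beta\,x^TMe]=N\,\mathbb E[\beta\,x^TMe_-]+\mathbb E[N\beta^2\,x^TMy].$$
By (15) with $v=Me_-$, the first term on the right is $\approx\mathbb E[e_-^TM\bar Ku_-]\approx\mathbb E[e^TM\bar Ku]$. Moving it to the left leaves
$$\mathbb E[e^TMe]\approx\mathbb E[N\beta^2\,x^TMy]\approx\mathbb E[N\beta^2]\;\mathbb E[x^TMy].$$
The second step holds because $N\beta^2=O_L(1)$ and $x^TMy$ is tame. Finally, independence, (14) and (17) give
$$\mathbb E[N\beta^2]\approx\frac{N\,\mathbb E[u_-^T\Gamma u_-]}{(1+\delta)^2}\approx\frac\eta{1+\delta},$$
$$\mathbb E[x^TMy]=\operatorname{Tr}\Big(\Gamma M\big(I-\mathbb E[(K_--\bar K)G_-]\big)\Big)\approx\operatorname{Tr}(\Gamma M).$$
Since $\Gamma/(1+\delta)=\bar K/N$, the proof is complete. ∎

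## Appendix D. Proof of Theorems 5.1–5.3

Take $h=0$. Let $(a,u,z)$ and $(\bar a,\bar u,\bar z)$ solve (6) for $K$ and $\bar K$. Changing the kernel shows that $(a,u,z)$ solves (6) for $(\bar K,\rho,e)$. Hence
$$a=\bar a-\bar R\widetilde Y^Te,\qquad u=\bar u-\bar Ge,\qquad z=\bar z+(I-\bar K\bar G)e. \tag{18}$$
Since $\delta=O(1)$, Lemmas A.1(3) and B.1(2, 3) bound $\bar a,\bar u,\bar z$ and the three matrices acting on $e$.

The vector $e$ is tame, so its linear and quadratic forms concentrate around the means in Proposition C.1. For deterministic $v$ and symmetric $M$,
$$v^Te=O_L\Big(\frac{\|v\|}{\sqrt m}\Big),\qquad e^TMe=\frac\eta N\operatorname{Tr}(M\bar K)+O_L\Big(\frac{\|M\|}{\sqrt m}\Big). \tag{19}$$

**Proof of Theorem 5.1.** By (18), $\lambda(\mathbb EQ-\bar Q)\rho=-\bar R\widetilde Y^T\mathbb Ee$. This is $O(m^{-1/2})$ uniformly over unit vectors $\rho$. Existence, uniqueness and positivity of $\delta$ are in Lemma A.2.

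For the remaining claims, let $\zeta_j$ be the nonzero eigenvalues of $\Phi^{1/2}A\Phi^{1/2}$, which are also those of $Y^T\Phi U$. There are at most $m$ of them, and $\operatorname{Re}\zeta_j\ge0$ because $H(A)\succeq0$. We have
$$f(t)=\frac1m\sum_j\frac{\zeta_j}{c\,\zeta_j+\lambda},\qquad c=\frac N{m(1+t)}. \tag{20}$$
At $t=\delta$, this gives $\frac\delta{1+\delta}=\frac1N\sum_j\frac{c\zeta_j}{c\zeta_j+\lambda}\le\frac mN$, which is the stated bound. Since $f'(\delta)<1$, the derivative of $\delta$ in a parameter has the sign of the corresponding partial derivative of $f$. Finally,
$$\partial_\lambda f=-\frac1m\sum_j\big(c^2\zeta_j+2c\lambda+\lambda^2/\zeta_j\big)^{-1}\le0,$$
because each bracket has positive real part. ∎

**Proof of Theorem 5.2.** Take $\rho=r/\sqrt n$, which has bounded norm. Expand $\eta=\mathbb E\|\bar K^{1/2}(\bar u-\bar Ge)\|^2$ using (19):
$$\eta=\bar u^T\bar K\bar u+\tau\eta+O(m^{-1/2}).$$
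Lemma A.2 gives $1-\tau\ge1/(1+\delta)\ge1/C$. By (11), $\bar u^T\bar K\bar u=\frac\lambda n\|\bar Qr\|_{\Psi_1}^2$. Therefore
$$\eta=\bar\eta+O(m^{-1/2}),\qquad\bar\eta=\frac\lambda n\,\frac{\|\bar Qr\|_{\Psi_1}^2}{1-\tau}=O(1),$$
and (19) holds with $\bar\eta$ in place of $\eta$. Expanding $\widehat{\operatorname{MSBE}}=\|\bar a-\bar R\widetilde Y^Te\|^2$ in the same way gives
$$\widehat{\operatorname{MSBE}}=\|\bar a\|^2+\frac{\bar\eta}N\operatorname{Tr}\big(\bar R\widetilde Y^T\bar K\widetilde Y\bar R^T\big)+O_L(m^{-1/2}).$$
Here $\|\bar a\|^2=\frac{\lambda^2}n\|\bar Qr\|^2$, and the trace equals $\lambda\operatorname{Tr}(\bar Q\Psi_2\bar Q^T)$. ∎

**Proof of Theorem 5.3.** Let $L=\lambda^{-1/2}D_\pi^{1/2}(I-\gamma P)$. It has bounded norm by (1) and Assumption 3. By (9), (11) and (18),
$$\operatorname{MSBE}=\|b-Te\|^2,\qquad b=D_\pi^{1/2}\bar r-LJ\bar z,\qquad T=LJ(I-\bar K\bar G)=L(I-\Theta Y^T)J .$$
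Since $J\bar z=\sqrt{\lambda/n}\,\Theta r$, the number $\|b\|^2$ is the first term of $\overline{\operatorname{MSBE}}$. The second term is
$$\Delta=\frac{\bar\eta}{\lambda N}\operatorname{Tr}\big(\Lambda(I-\Theta Y^T)\Psi(I-\Theta Y^T)^T\big)=\frac{\bar\eta}N\operatorname{Tr}(T^TT\bar K)\ge0 .$$

It remains to bound $b$ and $T$ and apply (19). For any $y\in\mathbb R^p$ we have $Jy=J^{-1}y+\mu\,\nu^Ty$. Multiplying by $U^T/\sqrt\lambda$ shows that
$$|\nu^Ty|\big(1+\|U^T\mu\|/\sqrt\lambda\big)\le C\big(\|y\|+\|\widetilde U^Ty\|\big),$$
and hence
$$\|L\mu\,\nu^Ty\|\le C\chi\big(\|y\|+\|\widetilde U^Ty\|\big).$$
Lemma A.1(3) bounds $\|\widetilde U^Ty\|$ for $y=\bar z$, and for $y=(I-\bar K\bar G)h$ with $\|h\|\le1$. Thus $\|b\|\le C(1+\chi)$, and
$$T=T_0+T_1,\qquad \|T_0\|\le C,\qquad T_1=L\mu\,\nu^T(I-\bar K\bar G),\qquad\|T_1\|\le C\chi .$$
In particular, $\overline{\operatorname{MSBE}}\le C(1+\chi)^2$.

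Put $M=T^TT-T_1^TT_1$, which has norm at most $C(1+\chi)$. Then
$$\operatorname{MSBE}-\overline{\operatorname{MSBE}}=-2b^TTe+\Big(e^TMe-\frac{\bar\eta}N\operatorname{Tr}(M\bar K)\Big)+\|T_1e\|^2-\frac{\bar\eta}N\operatorname{Tr}(T_1^TT_1\bar K).$$
By (19), the first term is $O_L(\varepsilon\|b\|)$ and the second is $O_L(\varepsilon)$. Since $T_1$ has rank at most one, the third is the square of a linear form in $e$ and is $O_L(\varepsilon^2)$. For the same reason, the fourth is $O(\varepsilon^2)$. This proves (5).

The three cases follow by bounding $\chi$.

(a) For centered weights, $|\mu_j|\le|\sigma(0)|+C(\mathbb E(w^TS_j)^2)^{1/2}\le C$, where $S_j$ is the $j$-th state. By (1), $\chi\le C/\sqrt\lambda$.

(b) Here $\mu_j$ is a fixed multiple of $\|S_j\|$, and $\|U^T\mu\|^2$ is an average of the $\mu_j^2$. By (1), $\chi\le2\max_j\|S_j\|/\min_j\|S_j\|$.

(c) We have $\|\mu\|\le|\sigma(0)|\sqrt p+C\,\mathbb E\|w\|\le C\sqrt m$. Assumption 2 gives $\mu^TA\mu\le\|U^T\mu\|(\kappa\,\mu^TA\mu)^{1/2}$, so $\mu^TA\mu\le\kappa\|U^T\mu\|^2$. By (1),
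$$\|(I-\gamma P)\mu\|^2_{D_\pi}\le2\kappa\|U^T\mu\|^2+C\lambda\sqrt m .$$
Hence $\chi=O(m^{1/4})$.

The right side of (5) is therefore $O_L(m^{-1/2})$ in cases (a) and (b), and $O_L(m^{-1/4}+m^{-c/2})$ in case (c). Almost sure convergence follows. ∎
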